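\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\SL}{\mathsf{SL}}
\newcommand{\BSR}[1]{\exists^*\forall^*\SL^{#1}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\emp}{\mathsf{emp}}
\newcommand{\alloc}{\mathsf{alloc}}
\newcommand{\tile}{\mathsf{tile}}
\newcommand{\node}{\mathsf{node}}
\newcommand{\wand}{\mathrel{-\mkern-6mu*}}
\newcommand{\pto}{\hookrightarrow}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\PSPACE}{\textsc{PSPACE}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }

\begin{document}

\title{A Short Proof of PSPACE-Completeness for
Bernays-Sch\"onfinkel-Ramsey Separation Logic with One Record Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Separation Logic ($\SL$) describes heaps whose cells have $k$ record
fields. Reynolds, Iosif and Serban stated that satisfiability of its
$\exists^*\forall^*$ fragment, over uninterpreted locations, is
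\PSPACE-complete for every $k\geq1$. That statement cannot be proved
as it stands: Echenim, Iosif and Peltier showed that it holds for
$k=1$ and that the problem is undecidable for $k\geq2$. We give a
short, self-contained proof of the true case $k=1$, with unrestricted
connectives, for finite and infinite universes at once. One induction
on a pair of counters replaces the translation into test formulae on
which the known proof depends. The same induction yields
\PSPACE-completeness for every $k$ under polarity restrictions on the
magic wand. We also include a short proof of undecidability for
$k\geq2$ without these restrictions.
\end{abstract}

\section{Introduction}

Separation Logic ($\SL$) is a language for assertions about programs
that manipulate pointers. Its separating conjunction $*$ divides the
heap into two parts, and its magic wand $\wand$ quantifies over the
extensions of the heap. Program proofs produce entailments between
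existentially quantified assertions. Such an entailment fails exactly
when a sentence with quantifier prefix $\exists^*\forall^*$ is
satisfiable. These sentences form the Bernays-Sch\"onfinkel-Ramsey
fragment, written $\BSR{k}$ when each cell has $k$ record fields.

The following sentence shows where the difficulty of the fragment lies:
\[\alloc(c)\ \wedge\ \forall x\forall y\,.\ x\pto y\Rightarrow\alloc(y).\]
Here $x\pto y$ says that the cell at $x$ points to $y$, and
$\alloc(y)$ says that $y$ points somewhere. The magic wand expresses
$\alloc(y)$ without a quantifier, so the sentence conceals a
$\forall\exists$ alternation. One cannot shrink a model just by
dropping cells, because this creates dangling pointers. With one
field, one can shorten lists instead. With two fields, sentences of
this kind describe grids.

The main theorem of Reynolds, Iosif and Serban \cite[Theorem~1]{RIS}
asserts that satisfiability for $\BSR{k}$ is \PSPACE-complete for all
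$k\geq1$, and \cite[Theorem~2]{RIS} asserts the same over infinite
universes. \emph{Both assertions are false for $k\geq2$} \cite{EIP1},
and both are true for $k=1$ \cite{EIP2}. Our aim is to prove the
corrected statement as simply as possible. The paper contains:
\begin{enumerate}
\item A proof that finite, infinite and unconstrained satisfiability
  are \PSPACE-complete for all of $\BSR{1}$ (Theorem~\ref{thm:one}).
  It assumes no earlier result about $\SL$.
\item An extension to every $k$ under restrictions on the magic wand
  (Theorem~\ref{thm:restricted}). Over infinite universes, no positive
  wand may contain a universal variable. Over finite or unconstrained
  universes, every wand must be negative.
\item A direct reduction from periodic tiling, showing that all three
  problems are undecidable for the unrestricted fragment when $k\geq2$
  (Theorem~\ref{thm:undec}).
\end{enumerate}
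The statements are due to Echenim, Iosif and Peltier. Our contribution
lies in the proofs.

\head{Related Work}
Calcagno, Yang and O'Hearn \cite{CYO,Yang} proved that quantifier-free
$\SL$ is \PSPACE-complete over an infinite universe. They observed that
a formula counts unnamed cells only up to a threshold. We use this
idea, and our hardness proof is a variant of their encoding of
quantified Boolean formulae. Lozes \cite{Lozes} captured the
information visible to a quantifier-free formula by \emph{test
formulae}; see also \cite{BDL,DLM}. Over a finite universe, the wand
can also count the unallocated locations. Test formulae for this
setting were introduced in \cite{EIP1}, and the views defined below
record the same information.

The closest work is \cite{EIP2}, which contains the only earlier
correct proof of Theorem~\ref{thm:one} that we know. It imports from
\cite{EIP1} a symbolic elimination of $*$ and $\wand$, which turns a
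formula into a possibly exponential disjunction of \emph{minterms} of
test formulae. It also needs a polynomial bound on these minterms and a
polynomial space test for membership in the disjunction
\cite[Lemmas~1 and~2]{EIP2}. Infinite satisfiability is reduced to
finite satisfiability by a separate back-and-forth argument
\cite[Section~3.1]{EIP2}.

None of these steps is needed here. The simplification comes from the
observation that $*$ acts on the number of allocated locations in the
same way as $\wand$ acts on the number of free ones. One short
induction (Lemma~\ref{lem:cutoff}) then covers both connectives, both
counters and both kinds of universe. The two operations by which we
shrink a model, removing unreachable cells and contracting list
segments, follow \cite{EIP2}, and we claim no novelty for them. The
polarity restrictions, and the use of $\alloc$ on universal variables
to obtain undecidability, come from \cite{EIP1}. A tiling reduction for
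the prefix $\exists^*\forall^*\exists^*$ appears in \cite{RIS}.

\section{Preliminaries}

Fix $k\geq1$. A \emph{term} is a variable or a constant symbol, and
$\nil$ is a distinguished constant. Quantifier-free formulae are given
by the following grammar, in which $x,y,y_i$ are terms\footnote{The
tuple-valued terms of \cite{RIS} are read componentwise.}:
\[\varphi ::= x\approx y \mid \emp \mid x\mapsto(y_1,\ldots,y_k)
\mid \neg\varphi \mid \varphi\wedge\varphi \mid \varphi*\varphi
\mid \varphi\wand\varphi .\]
The first three forms are the \emph{atoms}. We write $\top$ for
$\nil\approx\nil$, and define $\bot$, $\vee$, $\Rightarrow$ as usual.

A \emph{structure} $M=(U,s,h)$ consists of a countable universe $U$ of
\emph{locations}, a map $s$ from the constants and free variables under
consideration to $U$, and a \emph{heap} $h$, which is a finite partial
map from $U$ to $U^k$. It is \emph{finite} or \emph{infinite} according
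as $U$ is. A location is \emph{allocated} if it belongs to $\dom(h)$,
and \emph{free} otherwise. Two partial maps are \emph{disjoint} if
their domains are, and $\uplus$ denotes the union of disjoint maps.
Equality, Boolean connectives and quantifiers over $U$ have their
classical meaning. For fixed $U$ and $s$, the other clauses are those
of \cite{RIS}:
\[\begin{array}{lcl}
h\models\emp &\iff& h=\emptyset,\\
h\models x\mapsto\mathbf y &\iff&
  h=\{(s(x),s(\mathbf y))\}\text{ and }s(x)\neq s(\nil),\\
h\models\varphi_1*\varphi_2 &\iff&
  h_1\models\varphi_1\text{ and }h_2\models\varphi_2
  \text{ for some }h_1\uplus h_2=h,\\
h\models\varphi_1\wand\varphi_2 &\iff&
  h\uplus h_1\models\varphi_2\text{ for every heap }
  h_1\models\varphi_1\text{ disjoint from }h.
\end{array}\]
We use two standard abbreviations:
\[x\pto\mathbf y\ \equiv\ (x\mapsto\mathbf y)*\top,\qquad
\alloc(x)\ \equiv\ x\not\approx\nil\wedge(x\mapsto(x,\ldots,x)\wand\bot).\]
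The first holds iff $s(x)\neq s(\nil)$ and $h(s(x))=s(\mathbf y)$. The
second holds iff $s(x)\neq s(\nil)$ and $s(x)$ is allocated.

\head{The Bernays-Sch\"onfinkel-Ramsey Fragment}
The fragment $\BSR{k}$, called
$\exists^*\forall^*\SL(\mathsf E)_{U,U^k}$ in \cite{RIS}, consists of
the sentences $\exists\mathbf x\forall\mathbf y\,.\,\varphi$ with
$\varphi$ quantifier-free. \emph{Finite}, \emph{infinite} and
\emph{unconstrained} satisfiability ask for a finite model, an infinite
model and any model, respectively. Replacing $\mathbf x$ by fresh
constants affects none of these problems, so we work with sentences
\[\Phi\ \equiv\ \forall y_1\ldots\forall y_n\,.\,\varphi .\]
Throughout, $m$ is the number of constants of $\Phi$, always counting
$\nil$, and $t$ is the number of occurrences of atoms in $\varphi$. In
a given structure, $C$ is the set of values of these constants.

\section{Decidability and Complexity Results}

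Sections~\ref{sec:small} and~\ref{sec:one} contain the whole proof for
one record field. Sections~\ref{sec:restricted} and~\ref{sec:undec}
deal with several fields.

\subsection{Small Model Property}\label{sec:small}

We first isolate what a quantifier-free formula can see, for arbitrary
$k$. Let $S$ be a finite set of locations that contains $s(\nil)$ and
the values of all terms of the formula. Locations in $S$ are
\emph{named}, and the others are \emph{anonymous}.

\begin{definition}
A \emph{view} over $S$ is a triple $(g,a,f)$, where $g$ is a partial
map from $S$ to $S^k\cup\{\bullet\}$, $a\in\mathbb N$ and
$f\in\mathbb N\cup\{\infty\}$, such that $g$ does not take the value
$\bullet$ if $a+f=0$. We call $a$ and $f$ its \emph{counters}.

In the view \emph{of a structure} $(U,s,h)$, the map $g$ is the
restriction of $h$ to $S$, with every value outside $S^k$ replaced by
$\bullet$. The counters $a$ and $f$ are the numbers of anonymous
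locations that are allocated and free, respectively.
\end{definition}

We define the truth value $\varphi[g,a,f]$ of a formula on a view.
Equalities and Boolean connectives are evaluated as usual. In addition:
\begin{itemize}
\item $\emp[g,a,f]$ holds iff $a=0$ and $g=\emptyset$.
\item $(x\mapsto\mathbf y)[g,a,f]$ holds iff $a=0$,
  $g=\{(s(x),s(\mathbf y))\}$ and $s(x)\neq s(\nil)$.
\item $(\varphi_1*\varphi_2)[g,a,f]$ holds iff, for some
  $g_1\uplus g_2=g$ and $p_1+p_2=a$,
  \[\varphi_1[g_1,\,p_1,\,p_2+f]\quad\text{and}\quad
    \varphi_2[g_2,\,p_2,\,p_1+f].\]
\item $(\varphi_1\wand\varphi_2)[g,a,f]$ holds iff, for all $g_1$
  disjoint from $g$ and all $p_1+p_2=f$ such that $(g_1,p_1,p_2+a)$ is
  a view (in particular, $p_1$ is finite),
  \[\varphi_1[g_1,\,p_1,\,p_2+a]\quad\text{implies}\quad
    \varphi_2[g\uplus g_1,\,p_1+a,\,p_2].\]
\end{itemize}

\begin{lemma}\label{lem:view}
A structure with view $(g,a,f)$ satisfies a quantifier-free formula
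$\varphi$ if and only if $\varphi[g,a,f]$ holds.
\end{lemma}
\begin{proof}
By induction on $\varphi$. Atoms and Boolean connectives are immediate.
A split of the heap divides the named cells as $g_1\uplus g_2$ and the
anonymous cells as $p_1+p_2$, and every such division occurs. The cells
of one part are free in the other, so the two parts have the views
displayed in the clause for $*$.

A heap $h_1$ disjoint from $h$ has a named part $g_1$ disjoint from
$g$, and occupies finitely many, say $p_1$, of the $f$ free anonymous
locations. Then $h_1$ and $h\uplus h_1$ have the views displayed in the
clause for $\wand$. Conversely, every $g_1,p_1$ allowed by that clause
comes from such a heap. Indeed, put arbitrary contents in $p_1$ free
anonymous locations, and replace each $\bullet$ in $g_1$ by
$(w,\ldots,w)$ for an anonymous $w$. Such a $w$ exists because
$\bullet$ occurs only if $a+f>0$. \qed
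\end{proof}

The clauses for $*$ and $\wand$ have the same shape. One counter, $p$,
is split as $p_1+p_2$. If $r$ is the other counter, then $\varphi_i$ is
evaluated on the counters $p_i$ and $p_{3-i}+r$, in an order that
depends only on $i$ and on the connective. The next lemma, which is the
main step, uses this symmetry.

\begin{lemma}\label{lem:cutoff}
Let $\varphi$ be quantifier-free with $t$ occurrences of atoms, and let
$(g,a,f)$ be a view with $a+f\geq2t$. Adding $1$ to a counter that is
at least $t$ does not change $\varphi[g,a,f]$. In particular, a finite
counter that is at least $2t$ may be replaced by any integer that is at
least $2t$.
\end{lemma}
\begin{proof}
By induction on $\varphi$. Atoms ignore $f$ and use $a$ only to test
whether $a=0$. Boolean connectives are immediate. Let $\varphi$ be
$\varphi_1*\varphi_2$ or $\varphi_1\wand\varphi_2$, where $\varphi_i$
has $t_i$ atoms, so that $t=t_1+t_2$. Let $p$ and $r$ be as above. The
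counters passed to $\varphi_i$ have sum $p+r\geq2t_i$, as the induction
hypothesis requires. Since $p+r>0$, the increment does not affect the
available choices of $g_1$ and $g_2$. We may assume that the
incremented counter is finite.

Suppose that $r\geq t$ is incremented. The splits of $p$ stay the same.
For each of them, $\varphi_i$ sees an increment of
$p_{3-i}+r\geq t_i$, and keeps its value.

Suppose that $p\geq t$ is incremented, and put
\[q_i=\max(t_i,\ t_{3-i}-r)\qquad(i=1,2).\]
If $p_i\geq q_i$, then incrementing $p_i$ preserves the value of
$\varphi_i$, because $p_i\geq t_i$, and that of $\varphi_{3-i}$,
because $p_i+r\geq t_{3-i}$. The sum $q_1+q_2$ is one of $t$, $t-2r$,
$2t_1-r$ and $2t_2-r$. As $p\geq t$ and $p+r\geq2t$, we get
$q_1+q_2\leq p$. So every split of $p$ has $p_i\geq q_i$ for some $i$,
and admits such an increment. Likewise, every split of $p+1$ has
$p_i>q_i$ for some $i$, and results from such an increment. Hence the
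splits of $p$ and of $p+1$ produce the same pairs of truth values for
$\varphi_1$ and $\varphi_2$. \qed
\end{proof}

We now turn to models of $\Phi$. A \emph{core} of a structure is a
finite set $W\subseteq U$ that contains $C$, $\dom(h)$ and all
components of values of $h$, and such that $U\setminus W$ is empty or
infinite. Every structure has a core. Up to isomorphism, a structure is
described by a core, $s$, $h$ and one bit telling whether $U$ is
infinite. Its \emph{view at} a tuple $\mathbf u\in U^n$ is its view
over $C\cup\{u_1,\ldots,u_n\}$, with $y_i$ interpreted as $u_i$.

Given a core $W$, we choose a set $P\subseteq W$ of \emph{protected}
locations. It consists of $C$, of $2t+n$ allocated locations of
$W\setminus C$, and of $2t+n$ free locations of $W\setminus C$. If
there are fewer of either kind, we take all of that kind. Thus
\[|P|\leq N,\qquad\text{where } N=m+2n+4t.\]
Since a tuple names at most $n$ locations outside $C$, we have:
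\begin{itemize}
\item[(P)] If some allocated (resp.\ free) location of $W$ is
  unprotected, then at every tuple at least $2t$ protected locations
  are anonymous and allocated (resp.\ free).
\end{itemize}

\begin{lemma}\label{lem:small}
Let $k=1$. If $\Phi$ has a finite (resp.\ infinite) model, then it has
a finite (resp.\ infinite) model with a core of at most $2N(n+2)$
locations.
\end{lemma}
\begin{proof}
Choose a model $M=(U,s,h)$ of the required kind and a core $W$ with
$|W|$ minimal, and choose $P$ as above. Regard $h$ as a graph on $W$
with edges $\ell\to h(\ell)$.

\smallskip\noindent\emph{Step 1: every location of $W$ is reachable
from $P$.} Otherwise, delete the unreachable locations of $W$, with
their cells. No remaining cell points to a deleted location, so we
obtain a structure of the same kind with a smaller core. At any tuple
of remaining locations, the old and new views have the same map $g$. A
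counter that has changed is finite and, by (P), at least $2t$ in both
views. By Lemmas~\ref{lem:view} and~\ref{lem:cutoff}, the new structure
is a model, contrary to minimality.

\smallskip\noindent\emph{Step 2: there are few junctions.} Let $Q$
consist of $P$ and of all locations with at least two predecessors.
There are at most $|W|$ edges and, by Step~1, every location of
$W\setminus P$ has a predecessor. Hence
$|W\setminus P|+|Q\setminus P|\leq|W|$, which gives $|Q|\leq2|P|$.

\smallskip\noindent\emph{Step 3: every location of $W$ is reachable
from $Q$ in at most $n+1$ steps.} Otherwise, a shortest path from $Q$
to an offending location begins with distinct locations
\[q\to\ell_0\to\ell_1\to\cdots\to\ell_{n+1},
\qquad q\in Q,\quad \ell_0,\ldots,\ell_{n+1}\notin Q.\]
Each $\ell_i$ has only the predecessor shown. Let $M'=(U',s,h')$ be
obtained by deleting $\ell_0$ with its cell and redirecting $q$ to
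$\ell_1$. We show that $M'$ is a model, contrary to minimality.

Let $\mathbf u\in(U')^n$ and $S=C\cup\{u_1,\ldots,u_n\}$. Some $\ell_j$
with $1\leq j\leq n+1$ lies outside $S$. Define an injection
$e:U'\to U$ by $e(\ell_i)=\ell_{i-1}$ for $1\leq i\leq j$, and $e(w)=w$
elsewhere. It fixes $C$, and
\[h(e(w))=e(h'(w))\qquad\text{for all }w\in U'\setminus\{\ell_j\},\]
where one side is defined iff the other is. For
$w\in\{q,\ell_1,\ldots,\ell_{j-1}\}$, this is read off the path. Any
other such $w$ is fixed by $e$, and so is its successor, if it has one,
because that successor is not among $\ell_0,\ldots,\ell_j$.

Let $(g,a,f)$ be the view of $M'$ at $\mathbf u$. The structure $M$ has
one more allocated location than $M'$, and the same free locations. So,
after identifying $S$ with $e(S)$, the view of $M$ at $e(\mathbf u)$ is
$(g,a+1,f)$. As $\ell_0$ is allocated and unprotected, (P) gives
$a\geq2t$. Since $M$ satisfies $\varphi$ at $e(\mathbf u)$,
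Lemmas~\ref{lem:view} and~\ref{lem:cutoff} show that $M'$ satisfies
$\varphi$ at $\mathbf u$.

\smallskip
Each location has at most one successor, so Steps~2 and~3 give
$|W|\leq(n+2)|Q|\leq2N(n+2)$. \qed
\end{proof}

\begin{remark}\label{rem:bound}
The additive bound claimed in \cite[Lemma~3]{RIS} fails even for $k=1$.
With $n\geq3$ universal variables, one can state that $c_1,\ldots,c_r$
are distinct and satisfy $\alloc$, that $x\pto y$ implies $\alloc(y)$,
that $\pto$ is injective, and that no $\pto$-path of length
$1,\ldots,n-1$ leads from a $c_i$ to a $c_j$. A heap made of $r$
disjoint cycles of length $n$ gives a model. In every model, $s(\nil)$
and the locations $h^d(s(c_i))$, for $0\leq d<n$, are pairwise
distinct, so $|U|\geq rn+1$. For $r=n=3$ this is $10$, whereas the
bound of \cite{RIS} evaluates to $8$.
\end{remark}

\subsection{One Record Field}\label{sec:one}

It remains to check small models and to prove hardness. Both arguments
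work for every fixed $k$.

\begin{lemma}\label{lem:check}
Given $\Phi$ and a structure described by a core $W$, one can decide in
polynomial space whether the structure satisfies $\Phi$.
\end{lemma}
\begin{proof}
If $U$ is finite, enumerate the tuples of $W^n$. If $U$ is infinite,
enumerate the tuples over $W$ and $n$ further locations. This suffices,
because every permutation of $U\setminus W$ induces an automorphism.
For each tuple, compute the view and evaluate $\varphi$ on it by the
recursive clauses, trying the choices one after another. The answer is
correct by Lemma~\ref{lem:view}.

In the finite case, $a+f$ is constant along the recursion. In the
infinite case, $f=\infty$ throughout, and Lemma~\ref{lem:cutoff} lets
us restrict the clause for $\wand$ to $p_1\leq2t$. Then $a$ never
exceeds $|W|+2t^2$. In both cases, each call stores a bounded number of
views of polynomial size, and the depth of the recursion is at most the
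size of $\varphi$. \qed
\end{proof}

\begin{lemma}\label{lem:hard}
Finite, infinite and unconstrained satisfiability are \PSPACE-hard,
even for sentences with no quantifier and no magic wand.
\end{lemma}
\begin{proof}
Deciding the truth of a closed prenex quantified Boolean formula
$\Theta$ is \PSPACE-hard \cite{SM}. Write $\Theta$ using $\neg$,
$\wedge$ and $\exists$, with distinct bound variables $b_1,\ldots,b_r$.
Take constants $c_i$ and let
$\gamma_i\equiv c_i\mapsto(c_i,\ldots,c_i)$. Define a translation
$\theta^\circ$ that commutes with $\neg$ and $\wedge$ by
\[b_i^\circ\equiv\gamma_i*\top,\qquad
(\exists b_i\,.\,\theta)^\circ\equiv(\emp\vee\gamma_i)*\theta^\circ.\]
The formula $\gamma_1*\cdots*\gamma_r$ says that the heap consists of
$r$ distinct loops, at the $c_i$ and away from $\nil$. A subheap
encodes the valuation in which $b_i$ is true iff the $i$-th loop is
present, and the translation of $\exists b_i$ either keeps or removes
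that loop. By induction on the subformula $\theta$, a subheap
containing the loops of all variables bound in $\theta$ satisfies
$\theta^\circ$ iff its valuation satisfies $\theta$. Hence
$(\gamma_1*\cdots*\gamma_r)\wedge\Theta^\circ$ has no model if $\Theta$
is false, and has both finite and infinite models if $\Theta$ is true.
\qed
\end{proof}

\begin{theorem}\label{thm:one}
Finite, infinite and unconstrained satisfiability for $\BSR{1}$ are
\PSPACE-complete.
\end{theorem}
\begin{proof}
Enumerate the descriptions of structures of the permitted kinds with a
core of at most $2N(n+2)$ locations, and test each one by
Lemma~\ref{lem:check}. This takes polynomial space, and is correct by
Lemma~\ref{lem:small}. Hardness is Lemma~\ref{lem:hard}. \qed
\end{proof}

\subsection{Several Record Fields with a Restricted Magic Wand}
\label{sec:restricted}

An occurrence of a subformula in $\varphi$ is \emph{neutral} if it lies
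within the left argument of a wand. Otherwise it is \emph{positive} or
\emph{negative}, according as it lies under an even or an odd number of
negations.

\begin{theorem}\label{thm:restricted}
For every fixed $k\geq1$, the following are \PSPACE-complete:
\begin{enumerate}
\item[(a)] infinite satisfiability for the sentences of $\BSR{k}$ in
  which no positive wand contains a universally quantified variable;
\item[(b)] finite, infinite and unconstrained satisfiability for the
  sentences of $\BSR{k}$ in which every wand is negative.
\end{enumerate}
\end{theorem}
The restriction in (a) is that of \cite{EIP1}. The one in (b) is
stronger than the restriction stated there for finite universes, since
it excludes neutral wands as well as positive ones.

\begin{proof}
Hardness is Lemma~\ref{lem:hard}. The class in (b) is contained in that
of (a), so we need only treat infinite models in case (a) and finite
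models in case (b). In case (a), all views below have $f=\infty$. By
Lemma~\ref{lem:check}, it suffices to turn any model into one of the
same kind with a core of at most $(k+1)N$ locations.

\smallskip\noindent\emph{Step 1: monotonicity.} Fix the values of all
terms, and the set $S$ of these values. For views over $S$, write
$(g,a,f)\preceq(g',a',f')$ if, for some $d\geq0$, the map $g'$ is
obtained from $g$ by removing $d$ pairs $(\ell,\bullet)$ with
$\ell\notin C$, and moreover $a'=a+d$ and $f'\geq f$. We claim that,
whenever $v\preceq v'$,
\[\psi[v]\Rightarrow\psi[v']\ \text{ for positive }\psi,\qquad
  \psi[v']\Rightarrow\psi[v]\ \text{ for negative }\psi.\]
The proof is by induction on the occurrence $\psi$ in $\varphi$.
Equalities and Boolean connectives are immediate. The other atoms have
the same value on $v$ and $v'$ if $d=0$, and are false on both if
$d>0$.

For $*$, each split $(v_1,v_2)$ of $v$ gives a split $(v_1',v_2')$ of
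$v'$ with $v_i\preceq v_i'$: count each removed pair as an anonymous
cell of its own part. Every split of $v'$ arises in this way. Indeed,
if it divides $a+d$ as $p_1'+p_2'$, choose $d_1+d_2=d$ with
$d_i\leq p_i'$, and return $d_i$ of the removed pairs to part $i$. The
claim follows for both polarities.

Let $\psi=\psi_1\wand\psi_2$ be negative, and suppose that $g_1,p_1$
refute it on $v$. The same $g_1,p_1$ are available on $v'$. In the view
passed to $\psi_1$, only the last counter can differ. In case (a), it
is $\infty$ both times. In case (b), $\psi_1$ contains no wand, so its
value does not depend on that counter. Thus $\psi_1$ remains true. The
two views passed to $\psi_2$ are related by $\preceq$, so $\psi_2$
remains false by induction. Hence $\psi[v']$ is false.

A positive wand $\psi$ occurs only in case (a), and all its terms are
constants. Realize $v$ and $v'$ by heaps over an infinite universe, as
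in the proof of Lemma~\ref{lem:view}. These heaps have equally many
cells, and $g$ and $g'$ agree on $C$. They therefore have the same view
over $C$. Lemma~\ref{lem:view}, applied over $C$ and over $S$, gives
$\psi[v]=\psi[v']$.

\smallskip\noindent\emph{Step 2: truncation.} Take a model $M$ with
core $W$ and protected set $P$. Let $W'$ consist of $P$ and of the
components of $h(\ell)$ for $\ell\in P\cap\dom(h)$, so that
$|W'|\leq(k+1)N$. Form $M'$ by deleting $W\setminus W'$ from the
universe and keeping the heap $h'=h\cap(W'\times(W')^k)$. Then $W'$ is
a core of $M'$, and $h'$ agrees with $h$ on $P$.

Let $(g,a,f)$ and $(g',a',f')$ be the views of $M$ and $M'$ at a tuple
of $M'$. If a named location has lost its cell, then it is unprotected
and the cell mentioned a deleted location. So $g'$ is obtained from $g$
by removing some number $d$ of pairs $(\ell,\bullet)$ with
$\ell\notin C$. By Step~1, $\varphi[g',a+d,\max(f,f')]$ holds. If every
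allocated location of $M$ is protected, then $h'=h$ and $a+d=a'$.
Otherwise, $a+d$ and $a'$ are both at least $2t$, by (P). If $f>f'$,
then both are finite and a free location has been deleted, so
$f'\geq2t$ by (P). Lemma~\ref{lem:cutoff} now gives
$\varphi[g',a',f']$, so $M'$ is a model. \qed
\end{proof}

\subsection{Several Record Fields with an Unrestricted Magic Wand}
\label{sec:undec}

We finally show that Theorem~\ref{thm:one} extends to no $k\geq2$. The
\emph{periodic tiling problem} takes a finite set $T$ of tiles and
relations $H,V\subseteq T\times T$. It asks whether there are
$p,q\geq1$ and a map $\tau:\mathbb Z_p\times\mathbb Z_q\to T$ such that
$(\tau(i,j),\tau(i+1,j))\in H$ and $(\tau(i,j),\tau(i,j+1))\in V$ for
all $i,j$. Gurevich and Koryakov proved it undecidable \cite{GK}.

\begin{theorem}\label{thm:undec}
For every $k\geq2$, finite, infinite and unconstrained satisfiability
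for $\BSR{k}$ are undecidable.
\end{theorem}
\begin{proof}
Let $k=2$ first. We use the tiles as constants, together with two more
constants $o$ and $o'$. A grid point occupies two cells. The first
holds a tile and a pointer to the second, which holds the two
neighbours. Put
\[\textstyle\tile(u)\equiv\bigvee_{\sigma\in T}u\approx\sigma,\qquad
\widehat H(u,v)\equiv\bigvee_{(\sigma,\sigma')\in H}
(u\approx\sigma\wedge v\approx\sigma'),\]
\[\node(x,u,x',y,z)\equiv x\pto(u,x')\wedge\tile(u)\wedge x'\pto(y,z),\]
and define $\widehat V$ like $\widehat H$. Let $\Phi$ be the universal
closure of the conjunction of:
\begin{gather}
\textstyle\bigwedge_{\sigma\neq\sigma'}\sigma\not\approx\sigma'
  \ \wedge\ \bigvee_{\sigma\in T}o\pto(\sigma,o')\label{eq:init}\\
x\pto(u,x')\wedge\tile(u)\Rightarrow\alloc(x')\label{eq:second}\\
\node(x,u,x',y,z)\Rightarrow\alloc(y)\wedge
  \big(y\pto(v,w)\Rightarrow\widehat H(u,v)\big)\label{eq:hor}\\
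\node(x,u,x',y,z)\Rightarrow\alloc(z)\wedge
  \big(z\pto(v,w)\Rightarrow\widehat V(u,v)\big)\label{eq:ver}\\
\begin{aligned}
&\node(x,u,x',y,z)\wedge\node(y,v,y',y_1,y_2)\\
&\qquad{}\wedge\node(z,w,z',z_1,z_2)\Rightarrow y_2\approx z_1
\end{aligned}\label{eq:comm}
\end{gather}

Suppose that $\tau$ is a periodic tiling. Take pairwise distinct
locations for $\nil$, for the tiles, and for $\ell_{i,j}$ and
$\ell'_{i,j}$, where $(i,j)\in\mathbb Z_p\times\mathbb Z_q$. Let the
heap consist of the cells
\[h(\ell_{i,j})=(s(\tau(i,j)),\ell'_{i,j}),\qquad
h(\ell'_{i,j})=(\ell_{i+1,j},\ell_{i,j+1}),\]
and let $s(o)=\ell_{0,0}$ and $s(o')=\ell'_{0,0}$. Only the
$\ell_{i,j}$ have a tile in their first field, so
\eqref{eq:init}--\eqref{eq:comm} hold in every universe, finite or
infinite, that contains these locations.

Conversely, take any model of $\Phi$. Let $G$ be the set of allocated
locations $\ell\neq s(\nil)$ whose first field is the value of a tile,
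denoted by $\kappa(\ell)$. The set $G$ is finite because the heap is.
By \eqref{eq:init}, $\kappa$ is well defined and $s(o)\in G$. By
\eqref{eq:second}, the second field of each $\ell\in G$ is an allocated
location other than $s(\nil)$. Call its content $(R\ell,D\ell)$. By
\eqref{eq:hor} and \eqref{eq:ver}, $R$ and $D$ map $G$ into $G$, with
$(\kappa(\ell),\kappa(R\ell))\in H$ and
$(\kappa(\ell),\kappa(D\ell))\in V$. By \eqref{eq:comm}, they commute.
As $G$ is finite, there are $i_0,j_0\geq0$ and $p,q\geq1$ with
$R^{i_0+p}=R^{i_0}$ and $D^{j_0+q}=D^{j_0}$. Then
$\tau(i,j)=\kappa(R^{i_0+i}D^{j_0+j}s(o))$, for $i,j\geq0$, has period
$p$ in $i$ and period $q$ in $j$, and defines a periodic tiling.

For $k>2$, read each $x\pto(y,z)$ above as
$x\pto(y,z,\nil,\ldots,\nil)$, and add the universally quantified
conjunct
$x\pto(w_1,\ldots,w_k)\Rightarrow\bigwedge_{i\geq3}w_i\approx\nil$.
The same argument applies. \qed
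\end{proof}

\section{Conclusions and Future Work}

The \PSPACE-completeness theorem of \cite{RIS} holds exactly when
$k=1$. Its proof reduces to a cut-off for two counters and a
minimal-model argument on lists. For larger $k$, the same cut-off gives
\PSPACE-completeness under the restrictions of
Theorem~\ref{thm:restricted}.

The correctness proof of the instantiation procedure in \cite{RIS}
relies on the bound refuted in Remark~\ref{rem:bound}. A natural next
step is to adapt that procedure to the explicit bounds proved here:
$2N(n+2)$ for one record field, and $(k+1)N$ for the restricted
fragments.

\begin{thebibliography}{10}

\bibitem{BDL}
Brochenin, R., Demri, S., Lozes, \'E.: On the almighty wand.
Information and Computation 211, 106--137 (2012)

\bibitem{CYO}
Calcagno, C., Yang, H., O'Hearn, P.W.: Computability and complexity
results for a spatial assertion language for data structures. In:
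FSTTCS 2001. LNCS, vol.~2245. Springer (2001)

\bibitem{DLM}
Demri, S., Lozes, \'E., Mansutti, A.: A complete axiomatisation for
quantifier-free separation logic. arXiv:2006.05156 (2020)

\bibitem{EIP1}
Echenim, M., Iosif, R., Peltier, N.: On the expressive completeness of
Bernays-Sch\"onfinkel-Ramsey separation logic. arXiv:1802.00195 (2018).
See also: The Bernays-Sch\"onfinkel-Ramsey class of separation logic
with uninterpreted predicates. ACM Trans.\ Comput.\ Logic 21(3) (2020)

\bibitem{EIP2}
Echenim, M., Iosif, R., Peltier, N.: The complexity of prenex
separation logic with one selector. arXiv:1804.03556 (2018)

\bibitem{GK}
Gurevich, Y., Koryakov, I.O.: Remarks on Berger's paper on the domino
problem. Siberian Mathematical Journal 13, 319--321 (1972)

\bibitem{Lozes}
Lozes, \'E.: Expressivit\'e des logiques spatiales. Ph.D. thesis, ENS
Lyon (2004)

\bibitem{RIS}
Reynolds, A., Iosif, R., Serban, C.: Reasoning in the
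Bernays-Sch\"onfinkel-Ramsey fragment of separation logic. In: VMCAI
2017. Springer (2017). arXiv:1610.04707

\bibitem{SM}
Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential
time. In: STOC 1973, pp.~1--9. ACM (1973)

\bibitem{Yang}
Yang, H.: Local reasoning for stateful programs. Ph.D. thesis,
University of Illinois at Urbana-Champaign (2001)

\end{thebibliography}

\end{document}
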